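\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\Lie}{\mathsf L}
\newcommand{\lo}{\underline{\alpha}}
\newcommand{\hi}{\overline{\alpha}}

\title{From One Combination of Samples to Global Asymptotic Stability
of Unknown Polynomial Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zaker, Nejati and Lavaei showed that a finite network of unknown polynomial
subsystems, with known linear couplings, can be made globally asymptotically
stable (GAS) from one noise-free trajectory per subsystem, provided that two
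data-dependent matrix conditions and a small-gain condition hold. We give a
shorter, self-contained proof that yields the same controllers, Lyapunov
functions and constants. The original argument represents a closed-loop
\emph{matrix} by data and then transforms it. We use a single \emph{vector} of
weights on the recorded samples. The input-to-state stability (ISS) estimate
for a subsystem is then read off from one scalar identity, and the network
result follows by adding these estimates. No representation lemma, rank
argument or external stability theorem is needed.
\end{abstract}

\section{Introduction}

A network with thousands of states is usually too large for a direct search
for a Lyapunov function. Small-gain reasoning~\cite{JTP,DIW} divides the task.
One finds an ISS Lyapunov function for each subsystem and checks that the decay
of the subsystems outweighs their influence on one another.

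Zaker, Nejati and Lavaei~\cite{ZNL} carried out this program for polynomial
subsystems with unknown coefficients. Their main result has two parts.
Theorem~3.2 of~\cite{ZNL} turns a solution of two data-dependent matrix
conditions into a local controller and an ISS Lyapunov function. Theorem~4.1
of~\cite{ZNL} shows that, under a small-gain condition, these functions add up
to a control Lyapunov function (CLF) and the controllers make the network GAS.
This note reproves both parts.

\medskip\noindent\textbf{Primary Challenge.}
The derivative of the Lyapunov function contains the unknown coefficients,
while the hypotheses contain only data. In~\cite{ZNL}, the two are linked by a
lemma that represents the state-dependent closed-loop matrix through an
auxiliary matrix polynomial. That polynomial is matched with the decision
variables, and the derivative is then symmetrized and factored until the
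assumed matrix inequality appears. However, the derivative at a given state
depends only on the velocity at that state. It is enough to express this one
vector by data.

\medskip\noindent\textbf{Background Research.}
Obtaining new behavior as a linear combination of recorded behavior is the idea
of Willems et al.~\cite{WRMD}. De~Persis and Tesi~\cite{DT} used it to
represent linear closed loops, and Guo, De~Persis and Tesi~\cite{GDT20,GDT22}
extended their method to polynomial systems. The closest precedent for our
argument is~\cite[Eq.~(6)]{GDT22}, which substitutes the equality constraint
directly into the dynamics. Our equation~\eqref{eq:velocity} is the
noise-free, constant-input-matrix case of that substitution, read as a
statement about one vector. That paper stabilizes a single system from noisy
data and does not give the ISS or network statements considered here. Adding
dissipation inequalities over an interconnection is classical~\cite{W72,DIW},
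as is completing a square.

Related compositional results treat matched perturbations~\cite{SIFL} and
infinite networks with noisy data~\cite{ZMNLa,ZMNLb}. The work~\cite{SIFL}
again starts from a closed-loop representation lemma,
and~\cite{ZMNLa,ZMNLb} use small-gain theory in infinite dimensions. For the
two theorems at hand, the simplest earlier proof known to us is the original
one.

\medskip\noindent\textbf{Original Contributions.}
The theorems belong to~\cite{ZNL}, and the tools are the standard ones credited
above. Our contribution is a proof that never forms a closed-loop matrix, so
that the lemma and all the matrix manipulations built on it disappear. The
local theorem takes one substitution and one identity
(Section~\ref{sec:local}). The network theorem takes one exchange of sums and
one integration (Section~\ref{sec:network}). Separately,
Proposition~\ref{prop:exact} shows that the facts used in the local proof are
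also necessary, if the dissipation inequality is to hold for every model
consistent with the data and every additive disturbance.

\section{Problem description}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $I$
for an identity matrix, and $[a;b]$ for vertical stacking. The symbols $\succ$
and $\preceq$ refer to the usual order on symmetric matrices, whose extreme
eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. A function
$\beta(r,t)\ge0$ of $r,t\ge0$ is of class $\mathcal{KL}$ if it is continuous
and strictly increasing in $r$, vanishes at $r=0$, and decreases to zero in $t$
for each $r>0$.

\subsection{Individual Subsystems}
For $i=1,\dots,M$, consider
\begin{equation}\label{eq:sub}
\Sigma_i:\quad \dot x_i=A_i\F_i(x_i)+B_iu_i+D_iw_i,
\end{equation}
with state $x_i\in\R^{n_i}$, control $u_i\in\R^{m_i}$ and adversarial input
$w_i$. The constant matrices $A_i,B_i$ are unknown, and $D_i$ is known. The
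known vector $\F_i(x_i)\in\R^{N_i}$ consists of nonconstant monomials. We can
therefore fix a matrix polynomial $\aleph_i$ with
\[
\F_i(x_i)=\aleph_i(x_i)x_i .
\]

\subsection{Interconnected Network}
The input $w_i$ has one block $w_{ij}\in\R^{n_j}$ for each $j\ne i$.

\begin{definition}\label{def:net}
Given sets $\mathcal N_i\subseteq\{1,\dots,M\}\setminus\{i\}$, the network
$\Sigma$, with state $x=[x_1;\dots;x_M]$, is obtained from~\eqref{eq:sub} by
setting $w_{ij}=x_j$ for $j\in\mathcal N_i$ and $w_{ij}=0$ otherwise.
\end{definition}

Theorem~4.1 of~\cite{ZNL} is stated for $\mathcal N_i=\{j:j\ne i\}$. Allowing
arbitrary neighbor sets, as in~\cite{SIFL}, does not lengthen the proof.

\subsection{GAS Property of Interconnected Network}
Under a given feedback, $\Sigma$ is \emph{GAS} if there is
$\beta\in\mathcal{KL}$ such that every solution exists for all $t\ge0$ and obeys
$\|x(t)\|\le\beta(\|x(0)\|,t)$. Below, $\Lie$ denotes the derivative of a
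function along the controlled dynamics.

\begin{definition}
A differentiable function $\V_i$ is an \emph{ISS Lyapunov function} for
$\Sigma_i$, with controller $u_i(x_i)$ and constants
$\lo_i,\hi_i,\kappa_i>0$ and $\rho_i\ge0$, if for all $x_i$ and $w_i$
\begin{subequations}
\begin{gather}
\lo_i\|x_i\|^2\le\V_i(x_i)\le\hi_i\|x_i\|^2,\label{eq:iss1}\\
\Lie\V_i(x_i)\le-\kappa_i\V_i(x_i)+\rho_i\|w_i\|^2.\label{eq:iss2}
\end{gather}
\end{subequations}
A differentiable function $\V$ is a \emph{CLF} for $\Sigma$, with controller
$u(x)$ and constants $\lo,\hi,\kappa>0$, if for all $x$
\begin{equation}\label{eq:clf}
\lo\|x\|^2\le\V(x)\le\hi\|x\|^2,\qquad \Lie\V(x)\le-\kappa\V(x).
\end{equation}
\end{definition}

\begin{problem}
Starting from the hypotheses of~\cite{ZNL}, establish
\eqref{eq:iss1}, \eqref{eq:iss2}, \eqref{eq:clf} and GAS without representing
a closed-loop matrix.
\end{problem}

\section{Data-driven construction of ISS Lyapunov functions}\label{sec:local}

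Sample one trajectory of $\Sigma_i$ at $T$ instants. Let $U_i$, $W_i$, $J_i$
and $X_i^1$ have as their columns the sampled values of $u_i$, $w_i$,
$\F_i(x_i)$ and $\dot x_i$. These are the matrices $\mathcal U_i^{0,T}$,
$\mathcal W_i^{0,T}$, $\mathcal J_i^{0,T}$ and $\mathcal X_i^{1,T}$
of~\cite{ZNL}, and, as there, they are exact. Each sample
satisfies~\eqref{eq:sub}, so
\begin{equation}\label{eq:data}
Y_i:=X_i^1-D_iW_i=A_iJ_i+B_iU_i .
\end{equation}

\begin{theorem}[{\cite[Theorem~3.2]{ZNL}}]\label{thm:local}
Let the data of $\Sigma_i$ satisfy~\eqref{eq:data}. Suppose that a matrix
$P_i\succ0$, a matrix polynomial $\Phi_i(x_i)\in\R^{T\times n_i}$ and numbers
$\kappa_i,\pi_i>0$ satisfy, for every $x_i$,
\begin{subequations}\label{eq:con}
\begin{gather}
J_i\Phi_i(x_i)=\aleph_i(x_i)P_i^{-1},\label{eq:con1}\\
\mathcal C_i(x_i):=Y_i\Phi_i(x_i)+\Phi_i(x_i)^\top Y_i^\top+\pi_iI
\preceq-\kappa_iP_i^{-1}.\label{eq:con2}
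\end{gather}
\end{subequations}
Then
\begin{equation}\label{eq:design}
\V_i(x_i)=x_i^\top P_ix_i,\qquad u_i=U_i\Phi_i(x_i)P_ix_i
\end{equation}
are an ISS Lyapunov function for $\Sigma_i$ and its controller, with constants
$\lo_i=\lambda_{\min}(P_i)$, $\hi_i=\lambda_{\max}(P_i)$, $\kappa_i$ and
$\rho_i=\|D_i\|^2/\pi_i$.
\end{theorem}

\begin{proof}
We drop the index $i$. Condition~\eqref{eq:iss1} is the eigenvalue bound for a
quadratic form. Fix $x$ and $w$, put $z=Px$, and weight the samples by
$g=\Phi(x)z\in\R^T$. Then $Jg=\F(x)$ by~\eqref{eq:con1} and $Ug=u$
by~\eqref{eq:design}, so~\eqref{eq:data} gives
\begin{equation}\label{eq:velocity}
A\F(x)+Bu=Yg .
\end{equation}
Since $z^\top\mathcal C(x)z=2z^\top Yg+\pi\|z\|^2$, we obtain
\begin{equation}\label{eq:identity}
\Lie\V(x)=2z^\top(Yg+Dw)
=z^\top\mathcal C(x)z+\frac{\|Dw\|^2}{\pi}-\frac{\|\pi z-Dw\|^2}{\pi}.
\end{equation}
On the right, the first term is at most $-\kappa z^\top P^{-1}z=-\kappa\V(x)$
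by~\eqref{eq:con2}, the second is at most $\rho\|w\|^2$, and the subtracted
square is nonnegative. This proves~\eqref{eq:iss2}.
\end{proof}

\begin{remark}\label{rem:formula}
In~\cite{ZNL}, the matrix $P_i$ in~\eqref{eq:design} is written as
$[\aleph_i^\dagger J_i\Phi_i(x_i)]^{-1}$, where $\aleph_i^\dagger$ is the left
pseudoinverse of $\aleph_i(x_i)$. Multiplying~\eqref{eq:con1} by
$\aleph_i^\dagger$ shows that this expression equals $P_i$. Thus
\eqref{eq:design} agrees with the formulas of~\cite{ZNL} wherever that left
inverse exists, and it is defined at every state.
\end{remark}

\begin{remark}
The statement in~\cite{ZNL} also assumes, through its Lemma~3.1, that $J_i$ has
full row rank. The proof above does not use this assumption. For distinct
monomials it follows from~\eqref{eq:con1} anyway, because the range of $J_i$
contains all values of $\F_i$, and these span $\R^{N_i}$.
\end{remark}

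\section{Compositional construction of CLF for interconnected network}
\label{sec:network}

For each subsystem $\Sigma_j$, add the gains of the subsystems that it
influences, and compare the total with its own decay rate:
\[
r_j:=\sum_{i:\,j\in\mathcal N_i}\rho_i,\qquad
\mu_j:=-\kappa_j+\frac{r_j}{\lo_j}.
\]
When $\mathcal N_i=\{j:j\ne i\}$, these $\mu_j$ are exactly the entries of the
row vector $\mathbf 1_M^\top(-\mathcal K+\hat\varrho)$ in the small-gain
condition of~\cite{ZNL}.

\begin{theorem}[{cf.\ \cite[Theorem~4.1]{ZNL}}]\label{thm:network}
Suppose that every subsystem satisfies the hypotheses of
Theorem~\ref{thm:local} and that $\mu_j<0$ for all $j$. Apply the
controllers~\eqref{eq:design}. Then $\V(x)=\sum_i\V_i(x_i)$ is a CLF for
$\Sigma$, with $\lo=\min_i\lo_i$, $\hi=\max_i\hi_i$ and any
$\kappa\in(0,-\max_j\mu_j]$, and the network is GAS.
\end{theorem}

\begin{proof}
Adding~\eqref{eq:iss1} over $i$ gives the bounds on $\V$ in~\eqref{eq:clf}.
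Since $\|w_i\|^2=\sum_{j\in\mathcal N_i}\|x_j\|^2$, adding~\eqref{eq:iss2} and
collecting the terms in $x_j$ gives
\[
\Lie\V(x)\le\sum_j\bigl(-\kappa_j\V_j(x_j)+r_j\|x_j\|^2\bigr)
\le\sum_j\mu_j\V_j(x_j)\le-\kappa\V(x).
\]
The closed loop is polynomial, so each initial state has a unique maximal
solution. Along it, $e^{\kappa t}\V(x(t))$ is nonincreasing, whence
\[
\|x(t)\|\le\sqrt{\hi/\lo}\;e^{-\kappa t/2}\,\|x(0)\| .
\]
The solution is therefore bounded and exists for all $t\ge0$, and this estimate
is the required $\mathcal{KL}$ bound.
\end{proof}

The range of $\kappa$ contains every rate allowed in~\cite{ZNL}, together with
the endpoint. In view of Remark~\ref{rem:formula}, both theorems
of~\cite{ZNL} are now proved in full. Nothing below is needed for them.

\section{Discussions}

\subsection{Comparison of the Proofs}
Table~\ref{tab:compare} sets the two arguments side by side. The structural
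saving is in the first two rows: the matrices $G_i$, $K_i$ and
$A_i\aleph_i+B_iK_i$, around which the original proof is organized, do not
occur. The other rows are smaller economies. In particular, dropping the square
in~\eqref{eq:identity} gives the same estimate as the Cauchy--Schwarz and Young
inequalities together.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs.}\label{tab:compare}
\begin{tabular}{@{}p{0.2\linewidth}p{0.46\linewidth}p{0.27\linewidth}@{}}
\toprule
Task & Proof in~\cite{ZNL} & Present proof\\
\midrule
Eliminate $A_i,B_i$ &
Introduce $G_i$ and $K_i$, prove a representation lemma, and match $G_i$ with
$\Phi_iP_i$ & Multiply~\eqref{eq:data} by $g$\\[2pt]
Use~\eqref{eq:con2} &
Rescale the representation, symmetrize the closed-loop matrix, factor out
$P_i$ on both sides, and substitute & Evaluate it at $z$\\[2pt]
Bound the coupling & Cauchy--Schwarz, then Young & Drop a square\\[2pt]
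Compose &
Form a gain matrix, define the rate by a constrained maximum, and prove that it
is positive & Collect the terms in $x_j$\\[2pt]
Conclude GAS & Cite a Lyapunov theorem & Integrate once\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Necessity of the Sample Weights}
The proof of Theorem~\ref{thm:local} uses only two linear equations and one
scalar inequality for $g$. These cannot be weakened, in the following sense.
Quantifying over all models consistent with the data, and perturbing a model
along the left kernel of the data, are ideas from the informativity framework
of van~Waarde et al.~\cite{vW}. We again drop the index $i$.

\begin{proposition}\label{prop:exact}
Let the data satisfy~\eqref{eq:data}. Fix $P\succ0$, $\kappa,\pi>0$, a state
$x\ne0$ and an input $u$, and put $z=Px$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every pair $(\hat A,\hat B)$ with $Y=\hat AJ+\hat BU$ and every
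$d\in\R^n$,
\[
2z^\top\bigl(\hat A\F(x)+\hat Bu+d\bigr)\le-\kappa x^\top Px+\|d\|^2/\pi .
\]
\item[(ii)] There is $g\in\R^T$ with $Jg=\F(x)$, $Ug=u$ and
$2z^\top Yg+\pi\|z\|^2\le-\kappa x^\top Px$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under (ii), every such pair has $\hat A\F(x)+\hat Bu=Yg$, and (i) follows from
$2z^\top d\le\pi\|z\|^2+\|d\|^2/\pi$.

Assume (i). If $[\F(x);u]$ were outside the range of $[J;U]$, there would be
vectors $a,b$ with $a^\top J+b^\top U=0$ and $a^\top\F(x)+b^\top u=1$. The pair
$(A+sza^\top,\,B+szb^\top)$ would then be admissible in (i) for every real $s$.
Compared with $(A,B)$, it adds $2s\|z\|^2$ to the left side, which contradicts
(i) for large $s$. Hence some $g$ satisfies $Jg=\F(x)$ and $Ug=u$. Taking
$(\hat A,\hat B)=(A,B)$ and $d=\pi z$ in (i) gives the inequality in (ii).
\end{proof}

\subsection{Limitations}
The original proof is already elementary, and the gain here lies in removing
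its intermediate constructions. The scope of the theorems is unchanged: the
data must be exact, the couplings and the monomial dictionary must be known,
and the feasibility of~\eqref{eq:con} and the small-gain condition are
hypotheses. Proposition~\ref{prop:exact} concerns a fixed state and
unrestricted disturbances $d$. It does not assert that the matrix
conditions~\eqref{eq:con} are necessary for stabilization.

\section{Benchmark rates}
We ran no new simulations. As a check on the constants, Table~\ref{tab:rates}
evaluates the rate in Theorem~\ref{thm:network} from the values of $\kappa_i$,
$\rho_i$ and $\lo_i$ reported in~\cite[Section~6]{ZNL}. These do not depend on
$i$, so $-\max_j\mu_j=\kappa_i-q\rho_i/\lo_i$, where $q$ is the largest number
of subsystems influenced by one subsystem. The results agree, up to rounding,
with the rates reported there. For the ring, the tree and the line, taking
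$q=M-1$ would give a negative number, which is why Definition~\ref{def:net}
keeps track of neighbors.

\begin{table}[ht]
\centering\small
\caption{Rates computed from the local constants reported
in~\cite{ZNL}.}\label{tab:rates}
\begin{tabular}{@{}lccccc@{}}
\toprule
Topology & $M$ & $q$ & $\kappa_i$ & $\rho_i/\lo_i$ & $-\max_j\mu_j$\\
\midrule
Fully connected & 1000 & 999 & $0.1$ & $5.246\times10^{-6}$ & $0.0948$\\
Ring & 2000 & 1 & $10^{-6}$ & $4.326\times10^{-8}$ & $9.57\times10^{-7}$\\
Binary tree & 2047 & 2 & $0.1$ & $1.542\times10^{-4}$ & $0.0997$\\
Star & 1000 & 999 & $1$ & $4.101\times10^{-4}$ & $0.590$\\
Line & 2000 & 1 & $10^{-4}$ & $2.352\times10^{-7}$ & $9.98\times10^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Under the hypotheses of~\cite{ZNL}, one combination of the recorded samples
reproduces both the current monomial vector and the current control. The same
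combination therefore reproduces the unknown part of the velocity. Completing a
square gives the local ISS estimate, and summing over the subsystems gives the
CLF and GAS of the network, with the original controllers and constants.

\begin{thebibliography}{99}\small

\bibitem{ZNL}
M.~Zaker, A.~Nejati and A.~Lavaei.
From data to global asymptotic stability of unknown large-scale networks with
provable guarantees. arXiv:2503.08066, 2025.

\bibitem{JTP}
Z.-P.~Jiang, A.~R.~Teel and L.~Praly.
Small-gain theorem for ISS systems and applications.
\emph{Mathematics of Control, Signals and Systems}, 7:95--120, 1994.

\bibitem{DIW}
S.~Dashkovskiy, H.~Ito and F.~Wirth.
On a small gain theorem for ISS networks in dissipative Lyapunov form.
\emph{European Journal of Control}, 17(4):357--365, 2011.

\bibitem{WRMD}
J.~C.~Willems, P.~Rapisarda, I.~Markovsky and B.~L.~M.~De~Moor.
A note on persistency of excitation.
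\emph{Systems \& Control Letters}, 54(4):325--329, 2005.

\bibitem{DT}
C.~De~Persis and P.~Tesi.
Formulas for data-driven control: Stabilization, optimality, and robustness.
\emph{IEEE Transactions on Automatic Control}, 65(3):909--924, 2020.

\bibitem{GDT20}
M.~Guo, C.~De~Persis and P.~Tesi.
Learning control for polynomial systems using sum of squares relaxations.
In \emph{59th IEEE Conference on Decision and Control}, 2020.
arXiv:2004.00850.

\bibitem{GDT22}
M.~Guo, C.~De~Persis and P.~Tesi.
Data-driven stabilization of nonlinear polynomial systems with noisy data.
\emph{IEEE Transactions on Automatic Control}, 67(8), 2022.
Equation numbers refer to arXiv:2011.07833.

\bibitem{W72}
J.~C.~Willems.
Dissipative dynamical systems, Part I: General theory.
\emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.

\bibitem{SIFL}
B.~Samari, G.~P.~Incremona, A.~Ferrara and A.~Lavaei.
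From data to sliding mode control of uncertain large-scale networks with
unknown dynamics. arXiv:2502.19806, 2025.

\bibitem{ZMNLa}
M.~Zaker, A.~Mironchenko, A.~Nejati and A.~Lavaei.
Data-driven global stabilization of unknown infinite networks.
arXiv:2604.11024, 2026.

\bibitem{ZMNLb}
M.~Zaker, A.~Mironchenko, A.~Nejati and A.~Lavaei.
Data-driven stabilizing controller design for linear infinite networks.
arXiv:2606.17509, 2026.

\bibitem{vW}
H.~J.~van~Waarde, J.~Eising, H.~L.~Trentelman and M.~K.~Camlibel.
Data informativity: A new perspective on data-driven analysis and control.
\emph{IEEE Transactions on Automatic Control}, 65(11):4753--4768, 2020.

\end{thebibliography}
\end{document}
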